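\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{keyremark}[theorem]{Key Remark}
\numberwithin{equation}{section}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\K}{\mathcal K}
\newcommand{\Oh}{\mathcal O}

\title{Prevalence, Gold Standards, \& the Spectrum Between\\ Supervised and Unsupervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patrone, Binder, Forconi, Moormann, and Kearsley used diagnostic testing to argue that learning from impure populations generalizes supervised learning. We determine how far apart the two can be. Suppose that $s$ individuals from each population are measured and that only $k$ of them are verified against a gold standard. We ask how large $k$ must be for a confidence interval to have the supervised length $\Oh(s^{-1/2})$, when its coverage may not rely on an identifiability assumption. For every latent class model with finitely many outcomes, and for every prevalence, error rate, or class probability, the answer is of order $s^\gamma$ for some exponent $\gamma$. A single procedure attains this exponent at every model. Our main result is that the set of possible exponents is exactly
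\[
\{1\}\cup\{1/2\}\cup\big(\mathbb Q\cap[0,1/3]\big).
\]
Thus, whenever $o(s)$ verifications suffice, so do $\Oh(s^{1/2})$, and whenever $o(s^{1/2})$ suffice, so do $\Oh(s^{1/3})$. No further improvement of this kind holds, even for a single prevalence in the basic mixture model. Whether $\gamma=1$ is decided by a rank computation, whereas distinguishing $\gamma=1/2$ from $\gamma=0$ is NP-hard.
\end{abstract}

\section{Appeal to the Reader}

Reference \cite{PartII} makes an attractive claim about diagnostics. Two unlabeled populations with different prevalences determine the same family of optimal classifiers as labeled data do. If the two classes also have partially disjoint supports, the prevalences themselves can be recovered. In this sense, unsupervised learning can stand in for supervised learning.

The present manuscript asks what becomes of this claim when the answer must come with a trustworthy statement of uncertainty. Some labels are then needed, and their number measures the distance between the two kinds of learning. Our thesis is that this distance is quantized near the supervised end and takes a dense set of values near the unsupervised end.

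The problem comes from diagnostics, but its solution also draws on real algebraic geometry and nonnegative matrix factorization. No background in either is assumed. The few facts that we borrow are stated where they are needed.

\section{Introduction: Motivation and Key Questions}

Consider a survey in which an inexpensive assay is applied to $s$ individuals from each of several populations. Each population is a mixture of the same classes, in unknown proportions. A gold standard can reveal the true class of an individual, but it is costly, and we can only apply it to $k$ individuals per population. Taking $k=s$ is supervised learning and yields confidence intervals of length $\Oh(s^{-1/2})$. Keeping $k$ bounded is essentially unsupervised learning, since a few labels are needed just to name the classes. Two questions arise:
\begin{itemize}
\item[Q.I] for a given assay and quantity of interest, how large must $k$ be to retain the length $\Oh(s^{-1/2})$;
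\item[Q.II] and which answers to Q.I are possible?
\end{itemize}

The literature concentrates on the two ends of this range. One line of work assumes a condition that identifies the classes and uses no labels \cite{PartII,SBH,Scott15,KBS,BIPP}. Unlabeled data cannot in general confirm such conditions, and without them two-sided confidence statements are unavailable \cite{BLS}. A second line calibrates the assay with labels \cite{Tenenbein,Vaz,PPI}. Its errors are of order $k^{-1/2}$, which is optimal in the worst case \cite{Vaz}, so that $k$ must be proportional to $s$.

Our goal is to answer both questions for all latent class models with finitely many outcomes. These include the model of Ref.\ \cite{PartII} for a binned assay, with any number of classes and populations, as well as the Hui--Walter and Dawid--Skene models \cite{HW,DS}. The answer to Q.I is always of order $s^\gamma$. The answer to Q.II is that $\gamma$ can be $1$, or $1/2$, or any rational number in $[0,1/3]$, and nothing else. For example, there are prevalences that require $s^{3/10}$ verifications, but none that require $s^{2/5}$ or $s^{2/3}$.

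Three ideas underlie the analysis: (i) the shortest valid interval is governed by a semialgebraic function of two tolerances, one for each kind of data; (ii) this function obeys a parabolic rescaling, which excludes the exponents between $1/3$ and $1/2$; and (iii) impure populations can encode any system of polynomial equations, with errors controlled linearly. The main challenge is that the models of interest are irregular. Partial disjointness puts a model on the boundary of the parameter space, and the set of models consistent with the unlabeled data may be singular. We impose no regularity condition on either.

Section \ref{sec:setting} sets up the problem. Section \ref{sec:main} states and proves the main theorem and applies it to the setting of Ref.\ \cite{PartII}, including continuous measurements. Section \ref{sec:discussion} relates the results to earlier work and describes their limitations.

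\section{Mathematical Setting}\label{sec:setting}

\subsection{Notation}

\begin{itemize}
\item The indices $j$ and $c$ denote a population and a class, and $r$ denotes a measurement outcome.
\item The true model is $\theta$. A prime refers to a competing model $\theta'$.
\item The symbols $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. Like the constants in $\Oh(\cdot)$, they may depend on the true model, the quantity of interest, and the confidence level. They do not depend on $s$, $k$, or $\theta'$.
\item Unmarked norms are maximum norms, $D$ denotes the derivative at $\theta$, and $\KL$ is the Kullback--Leibler divergence.
\item For vectors $x,x'$ with entries in $[0,1]$, we write
\begin{equation}
d_x(x')=\max\Big\{\max_{i:\,x_i>0}|x_i'-x_i|,\ \max_{i:\,x_i=0}\sqrt{x_i'}\Big\}.\label{eq:dist}
\end{equation}
Note that $\|x'-x\|\le d_x(x')\le\|x'-x\|^{1/2}$ and that $d_x(x')\le2\|\sqrt{x'}-\sqrt x\|_2$, with roots taken entrywise.
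\end{itemize}

The square root in Eq.\ \eqref{eq:dist} reflects the ``rule of three'' \cite{Hanley}: $k$ observations determine a positive probability to within order $k^{-1/2}$, but a vanishing one to within order $k^{-1}$.

\subsection{Key Assumptions}

The set $\Gamma$ of outcomes is finite, except in Proposition \ref{prop:continuous}. This covers qualitative tests, titers, and binned signals. In the true model, every class occurs in at least one population. Competing models need not have this property.

\subsection{Background Theory}

\begin{definition}[Design]
Fix $J$ populations, $m$ classes, and $T$ panels of tests, so that an outcome is $r=(r_1,\dots,r_T)\in\Gamma=\Gamma_1\times\dots\times\Gamma_T$. A {\bf model} $\theta$ consists of a $J\times m$ row-stochastic matrix $A$ of {\bf prevalences} and a probability vector $P_{c,\tau}$ on $\Gamma_\tau$ for each class $c$ and panel $\tau$. The {\bf coordinates} of $\theta$ are the entries of $A$ and of these vectors. In population $j$, the joint law of class and outcome, and the law of the outcome alone, are
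\begin{equation}
\pi_j(c,r)=A_{jc}\prod_{\tau=1}^TP_{c,\tau}(r_\tau),\qquad Q_j(r)=\sum_{c=1}^m\pi_j(c,r).\label{eq:model}
\end{equation}
A {\bf design} $\Theta$ is the set of all such models in which a prescribed set of coordinates vanishes. The design is {\bf plain} if $T=1$ and no zeros are prescribed.
\end{definition}

\begin{remark}
A plain design is the model $Q=AP$ of Ref.\ \cite{PartII} with nothing assumed about $A$ or $P$. Taking $T>1$ assumes conditional independence between panels. Prescribed zeros describe prior knowledge, such as a population known to be negative or a test known to be perfectly specific. The true model may have further zeros of which the analyst is unaware.
\end{remark}

\begin{definition}[Target]
A {\bf target} $\psi$ is a ratio of polynomials in the coordinates whose denominator is nonzero at the true model. We set $\psi=0$ wherever the denominator vanishes.
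\end{definition}

Examples are a prevalence $A_{jc}$, the sensitivity, specificity, or error rate of a fixed classifier, and the probability $\pi_j(c,r)/Q_j(r)$ that an outcome comes from a given class.

\begin{definition}[Valid Procedure]
Fix $\beta\in(0,1/4)$ and integers $1\le k\le s$. Draw $s$ individuals independently from each population. A {\bf procedure} sees all of the outcomes, learns the classes of at most $Jk$ individuals, and returns an interval $I$. It may choose these individuals adaptively and at random. It is {\bf valid} if, for every $\theta'\in\Theta$, the interval contains $\psi(\theta')$ with probability at least $1-\beta$ under $\theta'$.
\end{definition}

\begin{definition}[Supervision Exponent]\label{def:exponent}
A budget $(k_s)$ {\bf suffices} for $\psi$ at $\theta$ if there are valid procedures and a constant $M$ such that, for all large $s$, the length satisfies $|I|\le M/\sqrt s$ with probability at least $1-\beta$ under $\theta$. We call $\gamma\in[0,1]$ the {\bf supervision exponent} of $\psi$ at $\theta$ if
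\begin{itemize}
\item[(i)] the budget $k_s=\min\{s,\lceil Ks^\gamma\rceil\}$ suffices for some constant $K$;
\item[(ii)] and every budget that suffices has $\liminf k_s/s^\gamma>0$.
\end{itemize}
\end{definition}

\begin{keyremark}
Coverage is required throughout the design, whereas length is judged at the true model. A valid procedure may therefore profit from a property such as partial disjointness, but it must remain correct when that property fails. Condition (ii) applies even to procedures tailored to $\theta$.
\end{keyremark}

We need two standard tools. The first is the two-point bound.

\begin{lemma}[Indistinguishable Models]\label{lem:twopoint}
Suppose that a valid procedure has $|I|\le w$ with probability at least $1-\beta$ under $\theta$. Let $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ be the laws of everything it observes. If $\KL(\mathbb P_\theta\|\mathbb P_{\theta'})\le1/8$, then $|\psi(\theta')-\psi(\theta)|\le w$.
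\end{lemma}

\begin{proof}
By Pinsker's inequality the two laws differ by at most $1/4$ in total variation. Under $\theta$, the events $\psi(\theta)\in I$, $\psi(\theta')\in I$, and $|I|\le w$ thus occur together with probability at least $3/4-3\beta>0$.
\end{proof}

The second concerns semialgebraic sets, which are finite unions of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. See Refs.\ \cite{BCR,DM} for the following facts.

\begin{lemma}[Semialgebraic Functions]\label{lem:sa}
(a) A set defined from semialgebraic sets by logical operations and quantifiers over real variables is semialgebraic. (b) Some nonzero polynomial vanishes on the graph of any real-valued semialgebraic function. (c) A positive semialgebraic function on $(0,\epsilon_0)$ is asymptotic to $a\epsilon^\gamma$ as $\epsilon\to0$, for some $a>0$ and $\gamma\in\mathbb Q$.
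\end{lemma}

\section{Partially Verified Training Data}\label{sec:main}

\subsection{The Spectrum}

Let $Z$ be the set of coordinates that vanish at $\theta$. A {\bf displacement} is a vector, indexed by the coordinates, whose entries sum to zero on each row of $A$ and on each $P_{c,\tau}$. Define
\begin{equation}
\K=\{\text{displacements }u:\ u_Z=0,\ DQ\,u=0\}.\label{eq:kernel}
\end{equation}
These are the directions that preserve the zeros of the model and are invisible, to first order, in unlabeled data.

\begin{theorem}[Spectrum of Supervision]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] In every design, every target has a supervision exponent $\gamma$ at every true model. Construction \ref{con:interval} below, which does not depend on the true model, attains it.
\item[(b)] The exponent belongs to
\[
\Sigma=\{1\}\cup\{1/2\}\cup\big(\mathbb Q\cap[0,1/3]\big),
\]
and $\gamma=1$ if and only if $D\psi$ does not vanish on $\K$. Moreover, for all large $k$ and all $s\ge k$, Construction \ref{con:interval} satisfies, with probability at least $1-\beta$,
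\begin{subequations}
\begin{align}
|I|&\le C\big(s^{-1/2}+k^{-1}\big)&&\text{if }\gamma<1,\label{eq:len1}\\
|I|&\le C\big(s^{-1/2}+k^{-3/2}\big)&&\text{if }\gamma<1/2.\label{eq:len2}
\end{align}
\end{subequations}
\item[(c)] Every element of $\Sigma$ is the exponent of a single prevalence at some model in a plain design.
\end{itemize}
\end{theorem}

The three parts are proved in the next three subsections.

\subsection{Existence of the Exponent}

\begin{construction}[A Valid Interval]\label{con:interval}
Verify the first $k$ individuals in each population. Let $\hat\pi_j$ be the empirical law of their classes and outcomes, and let $\hat Q_j$ be the empirical law of all $s$ outcomes. Put $\Lambda=2Jm|\Gamma|/\beta$ and
\[
\hat\Theta=\Big\{\theta'\in\Theta:\ \big\|\sqrt{\hat\pi}-\sqrt{\pi'}\big\|_2^2\le\Lambda/k,\ \ \big\|\hat Q^{1/2}-\sqrt{Q'}\big\|_2^2\le\Lambda/s\Big\}.
\]
Return the smallest interval containing $\psi(\hat\Theta)$, or an arbitrary point if $\hat\Theta$ is empty.

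A frequency $\hat p$ based on $n$ observations has $\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le\mathbb E(\hat p-p)^2/p\le1/n$ when $p>0$, and $\hat p=0$ when $p=0$. By Markov's inequality, the model that generates the data violates each constraint with probability at most $\beta/2$. The interval is therefore valid. \hfill{\small Q.E.F.}
\end{construction}

Fix $\rho_0\in(0,1)$ so small that the following hold whenever $\|\theta'-\theta\|\le\rho_0$: the denominator of $\psi$ is nonzero, and each positive entry of $\theta$ and of $\pi$ changes by at most a factor of two.

\begin{definition}[Ambiguity]
A model $\theta'\in\Theta$ is {\bf $(\rho,\epsilon)$-close} if $d_\theta(\theta')\le\rho$ and $d_Q(Q')\le\epsilon$. For $\rho\le\rho_0$ and $\epsilon\le1$, the {\bf ambiguity} of the target is
\[
\mu(\rho,\epsilon)=\max\big\{|\psi(\theta')-\psi(\theta)|:\ \theta'\text{ is $(\rho,\epsilon)$-close}\big\}.
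\]
\end{definition}

The ambiguity is nondecreasing in both arguments, and $\mu(\rho,\epsilon)\le C\rho$. The tolerances $\rho$ and $\epsilon$ are the resolutions of the verified and unverified data.

\begin{lemma}[Optimal Length]\label{lem:reduction}
There are constants $C_1,\kappa_1>0$ with the following properties.
\begin{itemize}
\item[(a)] If $C_1/\sqrt k\le\rho_0$, then Construction \ref{con:interval} has $|I|\le2\mu(C_1/\sqrt k,C_1/\sqrt s)$ with probability at least $1-\beta$.
\item[(b)] If any valid procedure has $|I|\le w$ with probability at least $1-\beta$, then $\mu(\kappa_1/\sqrt k,\kappa_1/\sqrt s)\le w$.
\end{itemize}
\end{lemma}

\begin{proof}
We first check that $d_\pi(\pi')$ and $d_\theta(\theta')$ agree up to constant factors. Each entry of $\pi$ is a product of coordinates, and a vanishing entry has a vanishing factor. Hence $d_\pi(\pi')\le Cd_\theta(\theta')$. Conversely,
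\[
A'_{jc}=\sum_r\pi'_j(c,r),\qquad A'_{jc}P'_{c,\tau}(x)=\sum_{r:\,r_\tau=x}\pi_j'(c,r).
\]
In the second identity, choose $j$ with $A_{jc}>0$. If the coordinate being computed vanishes at $\theta$, so does every term of the corresponding sum. This gives $d_\theta(\theta')\le Cd_\pi(\pi')$ when $d_\pi(\pi')$ is small. Otherwise the bound holds because $d_\theta\le1$.

For (a), suppose that $\theta\in\hat\Theta$. By the triangle inequality, each $\theta'\in\hat\Theta$ has $d_\pi(\pi')\le4\sqrt{\Lambda/k}$ and $d_Q(Q')\le4\sqrt{\Lambda/s}$. It is therefore $(C_1/\sqrt k,C_1/\sqrt s)$-close.

For (b), note that probability vectors with $p'\ge p/2$ satisfy
\[
\KL(p\|p')=\sum_{p_i>0}\Big[p_i\log\frac{p_i}{p_i'}-p_i+p_i'\Big]+\sum_{p_i=0}p'_i\le Cd_p(p')^2,
\]
with $C$ depending on $p$. Let $\theta'$ be $(\rho,\epsilon)$-close. The outcomes contribute at most $Cs\epsilon^2$ to the divergence. Given the outcomes, the classes are independent. Verifying an individual from population $j$ with outcome $r$ thus contributes the divergence between the two conditional laws of the class, which is at most $\KL(\pi_j\|\pi_j')/Q_j(r)\le C\rho^2$. By the chain rule the total is at most $C(s\epsilon^2+k\rho^2)$, however the individuals are chosen. Take $\kappa_1$ small and apply Lemma \ref{lem:twopoint}.
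\end{proof}

\begin{lemma}[Critical Scaling]\label{lem:scaling}
There is a rational $\gamma\in[0,1]$ such that:
\begin{itemize}
\item[(E1)] for some $M,\kappa>0$, one has $\mu(\kappa\epsilon^\gamma,\epsilon)\le M\epsilon$ for all small $\epsilon$;
\item[(E2)] for every $M$ there is a $C_M$ such that, for all small $\epsilon$, the inequality $\mu(\rho,\epsilon)\le M\epsilon$ implies $\rho\le C_M\epsilon^\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R_M(\epsilon)=\sup\{\rho\in[0,\rho_0]:\mu(\rho,\epsilon)\le M\epsilon\}$. By Lemma \ref{lem:sa}(a), this is a semialgebraic function of $(M,\epsilon)$. Since $\mu\le C\rho$, we have $\epsilon\le R_M(\epsilon)\le\rho_0$ for large $M$ and $\epsilon\le\rho_0$. Lemma \ref{lem:sa}(c) then gives $R_M(\epsilon)\sim a_M\epsilon^{\gamma_M}$ with $a_M>0$ and $\gamma_M\in\mathbb Q\cap[0,1]$.

Let $F(M,\epsilon,R)$ be a nonzero polynomial that vanishes on the graph. For all large $M$, the polynomial $F(M,\cdot,\cdot)$ is nonzero. After substituting $R=R_M(\epsilon)$, at least two of its monomials must share the lowest order in $\epsilon$. Thus $\gamma_M$ is a fraction whose denominator is at most the degree of $F$, and it takes finitely many values. It is also nonincreasing in $M$, so it equals a constant $\gamma$ for all large $M$. Both claims now follow from the definition of $R_M$ and the monotonicity of $\mu$.
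\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $\gamma$ from Lemma \ref{lem:scaling}. If $\gamma<1$, then (E1) and Lemma \ref{lem:reduction}(a) show that $k_s=\lceil Ks^\gamma\rceil$ suffices for large $K$. If $\gamma=1$, then $k_s=s$ suffices because $\mu\le C\rho$. Conversely, if a budget suffices, then Lemma \ref{lem:reduction}(b) and (E2) give $k_s^{-1/2}=\Oh(s^{-\gamma/2})$.
\end{proof}

\begin{remark}\label{rem:rule}
Lemma \ref{lem:scaling} gives a rule for computing exponents. If $\mu(\rho,\rho^p)\le C\rho^p$ for small $\rho$, then $\gamma\le1/p$. If $\mu(\rho,0)\ge\kappa\rho^p$ for small $\rho$, then $\gamma\ge1/p$. If $\mu(\rho,\epsilon)\le C\epsilon$ for some fixed $\rho>0$, then $\gamma=0$.
\end{remark}

\subsection{The Two Gaps}

\begin{proposition}[First Gap]\label{prop:gap1}
If $D\psi$ does not vanish on $\K$, then $\gamma=1$. Otherwise $\mu(\rho,\epsilon)\le C(\epsilon+\rho^2)$, and hence $\gamma\le1/2$.
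\end{proposition}

\begin{proof}
Suppose that $u\in\K$ and $D\psi\,u\neq0$. For small $t>0$, the model $\theta+tu$ belongs to $\Theta$ and has the same zeros as $\theta$. It changes $\psi$ by at least $\kappa t$. It changes $Q$ by $\Oh(t^2)$ and preserves the zeros of $Q$. Thus $\mu(\rho,\epsilon)\ge\kappa\min\{\rho,\sqrt\epsilon\}$, and (E1) forces $\gamma=1$.

Now suppose that $D\psi$ vanishes on $\K$. Let $\theta'=\theta+h$ be $(\rho,\epsilon)$-close. Then $\|h\|\le\rho$ and $\|h_Z\|\le\rho^2$, and Taylor's theorem gives $\|DQ\,h\|\le\epsilon+C\rho^2$. The space $\K$ is the kernel of the linear map $h\mapsto(h_Z,DQ\,h)$ on the finite-dimensional space of displacements. Therefore
\begin{equation}
h=u+v,\qquad u\in\K,\qquad\|v\|\le C(\epsilon+\rho^2).\label{eq:split}
\end{equation}
It follows that $\psi(\theta')-\psi(\theta)=D\psi\,v+\Oh(\rho^2)=\Oh(\epsilon+\rho^2)$.
\end{proof}

The second gap requires some care with outcomes that never occur in a population. Call a coordinate in $Z$ {\bf forced} if it is the only vanishing factor of some product $\pi_j(c,r)$ for which $Q_j(r)=0$. Call a model {\bf clean} if it vanishes on all forced coordinates.

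\begin{lemma}[Cleaning]\label{lem:clean}
Let $\rho$ be small and let $\theta'$ be $(\rho,\epsilon)$-close. Then there is a clean, $(C\rho,C\epsilon)$-close model $\theta''$ with $|\psi(\theta'')-\psi(\theta')|\le C\epsilon$.
\end{lemma}

\begin{proof}
Consider a forced coordinate and the product that forces it. At $\theta'$ this product is at most $Q'_j(r)\le\epsilon^2$, and its other factors are bounded below. The coordinate is thus at most $\min\{\rho^2,C\epsilon^2\}$. Move its mass to an entry of the same probability vector that is positive at $\theta$. Doing so for all forced coordinates changes $\theta'$, $Q'$, and $\psi(\theta')$ by $\Oh(\min\{\rho^2,\epsilon^2\})$.
\end{proof}

\begin{proposition}[Second Gap]\label{prop:gap2}
If $\gamma<1/2$, then $\mu(\rho,\epsilon)\le C(\epsilon+\rho^3)$, and hence $\gamma\le1/3$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:gap1}, $D\psi$ vanishes on $\K$ and the claim holds when $\epsilon\ge\rho^2$. Because $\mu$ is bounded and monotone, it is enough to show that $\mu(\rho,\epsilon)\le C\epsilon$ when $\rho$ is small and $\rho^3\le\epsilon\le\rho^2$. By Lemma \ref{lem:clean}, we need only consider a clean model $\theta'$ that is $(C\rho,C\epsilon)$-close.

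Use Eq.\ \eqref{eq:split} to write $\theta'=\theta+u+v$, with $u\in\K$, $\|u\|\le C\rho$, and $\|v\|\le C\rho^2$. Define
\begin{equation}
\theta_\lambda=\theta+\lambda u+\lambda^2v,\qquad0<\lambda\le1.\label{eq:parabola}
\end{equation}
On $Z$, the coordinates of $\theta_\lambda$ are $\lambda^2$ times those of $\theta'$. Off $Z$, they are within $C\lambda\rho$ of those of $\theta$. Hence $\theta_\lambda\in\Theta$ and $d_\theta(\theta_\lambda)\le C\lambda\rho$.

Put $\Phi=(Q,\psi)$, so that $D\Phi\,u=0$. Taylor's theorem yields
\[
\Phi(\theta_\lambda)-\Phi(\theta)=\lambda^2\big[D\Phi\,v+\tfrac12D^2\Phi(u,u)\big]+\Oh(\lambda^3\rho^3).
\]
Compare this with the case $\lambda=1$ and recall that $\rho^3\le\epsilon$. We find, uniformly in $\lambda$,
\begin{equation}
\Phi(\theta_\lambda)-\Phi(\theta)=\lambda^2\big[\Phi(\theta')-\Phi(\theta)+\Oh(\epsilon)\big].\label{eq:rescale}
\end{equation}
In particular, $\|Q(\theta_\lambda)-Q\|\le C\lambda^2\epsilon$.

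Suppose next that $Q_j(r)=0$. Each product $\pi_j(c,r)$ then has a factor in $Z$. If it has exactly one, that factor is forced and the product vanishes at $\theta_\lambda$. If it has two or more, its value at $\theta_\lambda$ is at most $C\lambda^4$ times its value at $\theta'$. Summing over $c$ bounds this entry of $Q(\theta_\lambda)$ by $C\lambda^4\epsilon^2$. Altogether, $\theta_\lambda$ is $(C_2\lambda\rho,C_2\lambda^2\epsilon)$-close for a constant $C_2$.

Now hold $\rho$ and $\epsilon$ fixed and let $\lambda\to0$. Take $M$ and $\kappa$ from (E1). Since $2\gamma<1$, we eventually have $C_2\lambda\rho\le\kappa(C_2\lambda^2\epsilon)^\gamma$. Property (E1) then gives
\[
|\psi(\theta_\lambda)-\psi(\theta)|\le MC_2\lambda^2\epsilon.
\]
Dividing by $\lambda^2$ and using Eq.\ \eqref{eq:rescale} shows that $|\psi(\theta')-\psi(\theta)|\le C\epsilon$.
\end{proof}

Theorem \ref{thm:main}(b) follows from the two propositions, the rationality of $\gamma$, and Lemma \ref{lem:reduction}(a). If the entire model is of interest, the spectrum collapses further.

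\begin{corollary}[Three Regimes for the Whole Model]\label{cor:three}
The largest exponent among the coordinates of $\theta$ is $0$, $1/2$, or $1$. It is $1$ if and only if $\K\ne\{0\}$.
\end{corollary}

\begin{proof}
The last statement follows from Proposition \ref{prop:gap1}. If every coordinate has exponent below $1/2$, then Proposition \ref{prop:gap2} gives
\[
\|\theta'-\theta\|\le Cd_Q(Q')+Cd_\theta(\theta')^3\le Cd_Q(Q')+C\|\theta'-\theta\|^{3/2}.
\]
For $\theta'$ near $\theta$, the last term can be absorbed on the left. Every exponent is then $0$.
\end{proof}

\subsection{Realizing Every Exponent}

One might expect the pattern to continue with gaps between $1/3$, $1/4$, and so on. To show that it does not, we encode polynomial equations in impure populations. By a {\bf quadratic system} in $x\in\mathbb R^n$ we mean finitely many equations
\begin{equation}
\ell_e(x)\,\ell_e'(x)=\ell_e''(x),\label{eq:system}
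\end{equation}
where $\ell_e,\ell'_e,\ell''_e$ are linear forms without constant terms, possibly zero.

\begin{lemma}[Encoding]\label{lem:encode}
For every quadratic system there are a model $\theta$ in a plain design, a prevalence $\psi$, and a constant $a>0$ with the following properties.
\begin{itemize}
\item[(a)] For every sufficiently small solution $x$ there is a model $\theta'$ with $Q'=Q$, $d_\theta(\theta')\le C\|x\|$, and $\psi(\theta')-\psi(\theta)=ax_1$.
\item[(b)] If $\rho$ is small and $\theta'$ is $(\rho,\epsilon)$-close, then there is an $x$ with $\|x\|\le C\rho$ that satisfies each equation to within $C\epsilon$ and for which $\psi(\theta')-\psi(\theta)=ax_1+\Oh(\epsilon)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Classes as matrices.} Let rows index populations and columns index outcomes. Suppose that $X_1,\dots,X_m$ are nonnegative matrices of rank one whose sum $X$ has positive row sums $\sigma_j$. They define a model in a plain design through $\pi_j(c,r)=X_c(j,r)/\sigma_j$. A competing model corresponds to the matrices $X'_c(j,r)=\sigma_j\pi_j'(c,r)$.

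The support of $X_c$ is a rectangle, that is, a set of rows times a set of columns. Call it {\it maximal} if adding any row or column to it would include a zero of $X$. If every rectangle is maximal, then every coordinate in $Z$ is forced.

{\it Equations.} Append the trivial equations $x_i\cdot0=0$ and $(-x_i)\cdot0=0$ for each $i$. Give each equation two rows and two columns of its own, and one class whose matrix is all ones on this $2\times2$ block. We call these rows and columns, and the cells in these blocks, the {\it core}. Let $G(x)=\sum_ix_iG_i$ be the matrix supported on the core cells whose block for equation $e$ is
\[
\begin{bmatrix}0&\ell_e'(x)\\ \ell_e(x)&\ell_e(x)+\ell_e'(x)+\ell_e''(x)\end{bmatrix}.
\]
Adding this block to the all-ones block gives a matrix with determinant $\ell''_e-\ell_e\ell'_e$. Because of the appended equations, each $G_i$ has entries of both signs.

{\it Wiring.} Add a row $j_0$. For each core cell $z=(j,r)$, add a row $j_z$ and a column $r_z$. Writing $E_{j,r}$ for a matrix unit, define
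\begin{align*}
S_z^1&=E_{j,r}-E_{j_z,r},&S_z^2&=E_{j_z,r}-E_{j_z,r_z},\\
S_z^3&=E_{j_z,r_z}-E_{j_0,r_z},&S_i&=\sum_zG_i(z)E_{j_0,r_z}.
\end{align*}
Each of these matrices is supported on a single row or a single column and has entries of both signs. Consider a combination $\sum_St_SS$ with coefficients $t_z^1,t_z^2,t_z^3$, and $x_i$, respectively. Its entry at the core cell $z$ is $t_z^1$. Its remaining entries are zero except for
\begin{equation}
t_z^2-t_z^1,\qquad t_z^3-t_z^2,\qquad G(x)_z-t_z^3.\label{eq:wires}
\end{equation}

{\it Switches.} To each wiring matrix $S$ we attach two classes. Suppose first that $S={\bf e}_jv^{\rm T}$ is supported on row $j$, where ${\bf e}_j$ is a unit vector. Write $v=v^+-v^-$, where $v^\pm$ are nonnegative, nonzero, and have disjoint supports. Add a new column $b$ and two new rows $j^+,j^-$, used by this switch only. Put
\[
X_S^\pm(t)=\big[(1\mp t){\bf e}_j+{\bf e}_{j^\pm}\big]\big[{\bf e}_b+v^\pm\big]^{\rm T}.
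\]
Then
\begin{equation}
X_S^+(t)+X_S^-(t)=X_S^+(0)+X_S^-(0)-tS.\label{eq:switch}
\end{equation}
If $S$ is supported on a column, use the transposed construction.

The model $\theta$ consists of the equation classes and all of the classes $X_S^\pm(0)$. The target is the prevalence of the class $X^-_{S_1}$ in population $j_0$, and $a>0$ is its value at $\theta$.

{\it Every rectangle is maximal.} Consider $X_S^+$ for a row switch. Row $j^+$ of $X$ vanishes outside the columns of its rectangle. Row $j^-$ vanishes on the support of $v^+$, and every other row outside the rectangle vanishes at $b$. The remaining switch classes are symmetric to this one.

For an equation class, observe that $X$ vanishes wherever a core row meets a core column of another block. By construction, each non-core row is nonzero in at most one core column, and each non-core column is nonzero in at most one core row. No $2\times2$ block can therefore be enlarged.

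{\it Property (a).} Given a small solution $x$, add the blocks of $G(x)$ to the equation classes. They remain positive and of rank one. Set the switch of $S_i$ to $t=x_i$ and the three switches of $z$ to $t=G(x)_z$. The entries \eqref{eq:wires} vanish, so $\sum_St_SS=G(x)$. By Eq.\ \eqref{eq:switch}, the sum of all classes is still $X$. The supports are unchanged, the entries have moved by $\Oh(\|x\|)$, and the target has become $a(1+x_1)$.

{\it Property (b).} By Lemma \ref{lem:clean} and maximality, we may assume that each $X_c'$ has the same support as $X_c$. Moreover $X_c'$ has rank one, $X_c'=X_c+\Oh(\rho)$, and $\sum_cX_c'=X+\Oh(\epsilon)$.

Consider a row switch. Only one class meets row $j^\pm$, so in $\theta'$ this row of that class equals $({\bf e}_b+v^\pm)^{\rm T}+\Oh(\epsilon)$. Its row $j$ is a multiple $1\mp t^\pm$ of row $j^\pm$, with $t^\pm=\Oh(\rho)$. Only these two classes meet the cell $(j,b)$, whence $t^+=t^-+\Oh(\epsilon)$. Thus the two classes equal $X_S^\pm(t_S)+\Oh(\epsilon)$ for a single number $t_S=\Oh(\rho)$. The same holds for column switches.

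Put $x_i=t_{S_i}$, so that $\psi(\theta')=a(1+x_1)+\Oh(\epsilon)$. Let $Y$ be the total change in the equation classes, which is supported on the core cells. Equation \eqref{eq:switch} gives $Y=\sum_St_SS+\Oh(\epsilon)$. The entries \eqref{eq:wires} are therefore $\Oh(\epsilon)$, and so $Y=G(x)+\Oh(\epsilon)$. Each equation class of $\theta'$ has determinant zero on its block. Hence $\ell_e''(x)-\ell_e(x)\ell_e'(x)=\Oh(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
We combine Lemma \ref{lem:encode} with Remark \ref{rem:rule}. The empty system gives $\gamma=1$, the equation $x_2^2=x_1$ gives $\gamma=1/2$, and the equation $0\cdot0=x_1$ gives $\gamma=0$.

It remains to realize $\gamma=1/p$ for rational $p\ge3$. Write $p=h+2+i/L$ with integers $h\ge1$ and $0\le i<L$. Consider
\begin{equation}
y_l^2=y_{l-1}y_{l+1}\quad(0<l<L),\qquad y_L^2=y_0^3,\qquad x_1=y_0^h\,y_i^2.\label{eq:chain}
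\end{equation}
Introducing variables for the intermediate products turns these equations into a quadratic system. A bounded vector that satisfies this system to within $C\epsilon$ satisfies Eq.\ \eqref{eq:chain} to within $\Oh(\epsilon)$.

For small $t>0$, the choice $y_l=t^{1+l/(2L)}$ yields an exact solution of norm $t$ with $x_1=t^p$. Lemma \ref{lem:encode}(a) gives $\mu(\rho,0)\ge\kappa\rho^p$, and so $\gamma\ge1/p$.

For the reverse inequality, take $\epsilon=\rho^p\le\rho^3$ and let $x$ be as in Lemma \ref{lem:encode}(b). Put $\eta_l=\max\{|y_l|,\rho^{3/2}\}$. Then $\eta_0\le C\rho$, and the second relation in Eq.\ \eqref{eq:chain} gives $\eta_L\le C\rho^{3/2}$. Since $\rho^3\le\eta_{l-1}\eta_{l+1}$, the first relation gives $\eta_l^2\le C\eta_{l-1}\eta_{l+1}$. The sequence $\log\eta_l+Cl^2$ is thus convex for a suitable $C$, and consequently
\[
|y_i|\le\eta_i\le C\eta_0^{1-i/L}\eta_L^{i/L}\le C\rho^{1+i/(2L)}.
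\]
The third relation now gives $|x_1|\le C\rho^p$. Hence $\mu(\rho,\rho^p)\le C\rho^p$ and $\gamma\le1/p$.
\end{proof}

\begin{keyremark}
This proof explains the value $1/3$. The fractional powers originate in the cusp $y_L^2=y_0^3$, and unlabeled data can resolve the cusp only if $\epsilon=\Oh(\rho^3)$, that is, if $k=\Oh(s^{1/3})$. With more verified samples, cubic terms lie below the sampling noise. The problem is then effectively quadratic, and the rescaling \eqref{eq:parabola} applies.
\end{keyremark}

\begin{corollary}[Computing the Exponent]\label{cor:np}
Given a prevalence and a model with rational coordinates in a plain design, one can decide in polynomial time whether $\gamma=1$. It is NP-hard to distinguish $\gamma=1/2$ from $\gamma=0$.
\end{corollary}

\begin{proof}
The first claim follows from Proposition \ref{prop:gap1} by Gaussian elimination. For the second, we reduce from the NP-complete partition problem \cite{Karp}: given integers $w_1,\dots,w_n$, decide whether $\sum_l\pm w_l=0$ for some choice of signs. Encode the system
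\[
y_l^2=x_1\quad(1\le l\le n),\qquad0\cdot0=\sum_lw_ly_l.
\]
The model of Lemma \ref{lem:encode} is rational and can be written down in polynomial time.

If suitable signs exist, then $y_l=\pm t$ and $x_1=t^2$ is a solution, so $\mu(\rho,0)\ge\kappa\rho^2$. Lemma \ref{lem:encode}(b) also gives $\mu\le C(\epsilon+\rho^2)$, so $\gamma=1/2$. Otherwise, the function $\max_l|y_l^2-y_1^2|+(\sum_lw_ly_l)^2$ is positive on the unit sphere. By homogeneity it is at least $\kappa\|y\|^2$. Approximate solutions then have $|x_1|\le C\epsilon$, so $\gamma=0$.
\end{proof}

\subsection{Linear Independence and Partial Disjointness Revisited}

We now locate the setting of Ref.\ \cite{PartII} within the spectrum.

\begin{corollary}[Fully Impure Populations]\label{cor:impure}
Consider a plain design with $m\ge2$ and a model whose prevalences are all positive.
\begin{itemize}
\item[(a)] Every prevalence has exponent $1/2$ or $1$.
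\item[(b)] Suppose that $J=m$ and $A$ is invertible. Then all prevalences have exponent $1/2$ if and only if, for each class $c$, the distributions $P_i$ with $i\ne c$ are linearly independent on the set $\{r:P_c(r)=0\}$.
\end{itemize}
\end{corollary}

\begin{proof}
Fix classes $c\ne i$ and a small $t>0$. Leave the other classes unchanged and set
\begin{equation}
P_c'=(1-t)P_c+tP_i,\qquad A'_{jc}=\frac{A_{jc}}{1-t},\qquad A'_{ji}=A_{ji}-\frac{tA_{jc}}{1-t}.\label{eq:blend}
\end{equation}
Then $Q'=Q$ and $d_\theta(\theta')\le C\sqrt t$, while $A_{jc}$ changes by at least $\kappa t$. Thus $\mu(\rho,0)\ge\kappa\rho^2$, which together with the first gap proves (a).

For (b), write a displacement as $(\dot A,\dot P)$ with $\dot A=AB$, where the rows of $B$ sum to zero. The equation $\dot AP+A\dot P=0$ says that $\dot P=-BP$. Such a displacement lies in $\K$ precisely when $\sum_{i\ne c}B_{ci}P_i$ vanishes on $\{P_c=0\}$ for every $c$. The off-diagonal entries of $B$ are otherwise free, and they determine the diagonal. Hence $\dot A=0$ throughout $\K$ if and only if the stated independence holds.
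\end{proof}

\begin{remark}
For $m=2$, the condition in (b) is the partial disjointness assumed in Ref.\ \cite{PartII}. For $m\ge3$, it does not require any outcome to be specific to one class. For instance, it holds on six outcomes at which $(P_1,P_2,P_3)$ runs through the permutations of $(0,1/6,1/3)$.
\end{remark}

\begin{example}[One Assay, Several Exponents]
Let an assay report low, medium, or high. Take a positive class $P=(0,\frac12,\frac12)$, a negative class $N=(\frac12,\frac12,0)$, and two populations with prevalences $\alpha_l=0.2$ and $\alpha_h=0.8$. Both prevalences have exponent $1/2$.

The difference $P({\rm medium})-N({\rm medium})$ equals $[Q_h({\rm medium})-Q_l({\rm medium})]/(\alpha_h-\alpha_l)$. The numerator vanishes at $\theta$, so the exponent is $0$. This agrees with the observation in Ref.\ \cite{PartII} that the boundary $P=N$ can be found without knowing the prevalences.

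The probability $N({\rm high})^2$ of two independent false positives has $\mu(\rho,\epsilon)\le\rho^4$, and Eq.\ \eqref{eq:blend} gives $\mu(\rho,0)\ge\kappa\rho^4$. Its exponent is $1/4$.
\end{example}

Finally, consider a plain design in which the $P_c$ are arbitrary probability densities on $\Gamma\subset\mathbb R^n$. Validity now means coverage for all prevalences and all densities. Sorting outcomes into finitely many bins yields a finite plain design, so Construction \ref{con:interval} remains valid for any binning. The first gap persists.

\begin{proposition}[Continuous Measurements]\label{prop:continuous}
Let $\psi$ be a prevalence. Either some finite binning has $\gamma\le1/2$, so that a budget of order $\sqrt s$ suffices, or every budget that suffices has $\liminf k_s/s>0$.
\end{proposition}

\begin{proof}
Consider directions in which $\dot A$ has zero row sums and vanishes wherever $A$ does, and $\dot P_c=h_cP_c$ with $h_c$ bounded and $\int h_cP_c=0$. Put $\dot Q=\dot AP+A\dot P$ and $\|\dot Q\|_*^2=\sum_j\int\dot Q_j^2/Q_j$. A step of size $t$ multiplies each $\pi_j(c,r)$ by $1+\Oh(t)$, uniformly in $r$. The chain rule, used as in Lemma \ref{lem:reduction}, bounds the divergence between the observations by
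\[
st^2\big(\|\dot Q\|_*^2+\Oh(t)\big)+\Oh(kt^2),
\]
where the implied constants depend on the direction.

Suppose that there are directions with $\dot\psi=1$ and $\|\dot Q\|_*$ arbitrarily small. Given $M$, choose one with $4M^2\|\dot Q\|_*^2<1/8$ and take $t=2M/\sqrt s$. Along any subsequence with $k_s/s\to0$, Lemma \ref{lem:twopoint} eventually rules out the length $M/\sqrt s$. This is the second alternative.

Otherwise $|\dot\psi|\le C\|\dot Q\|_*$ for all directions. The Riesz representation theorem then provides functions $f_j\in L^2(Q_j)$ with
\begin{equation}
\dot\psi=\sum_j\int f_j\dot Q_j.\label{eq:riesz}
\end{equation}
Directions with $\dot A=0$ show that $\sum_jA_{jc}f_j$ is constant $P_c$-almost everywhere, for each $c$. Let $\mathcal F$ be the affine space of all $f=(f_j)$, with $f_j\in L^2(Q_j)$, having these same constants. Equation \eqref{eq:riesz} continues to hold for any element of $\mathcal F$ that has the same integrals $\int f_jP_c$, for all pairs with $A_{jc}>0$.

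Split $\Gamma$ into finitely many sets according to which $P_c$ are positive. On each set, membership in $\mathcal F$ only requires $f(r)$ to lie in a fixed affine subspace of $\mathbb R^J$. Functions with finitely many values thus form a dense affine subspace of $\mathcal F$. Their image under the finite list of integrals is a dense affine subspace of the image of $\mathcal F$, and hence all of it. We may therefore take $f$ to have finitely many values.

Bin $\Gamma$ by the value of $f$. Every element of the space $\K$ of the binned model lifts to a direction with $h_c$ constant on bins, for which $\dot Q_j$ integrates to zero on each bin. Equation \eqref{eq:riesz} gives $\dot\psi=0$, and Proposition \ref{prop:gap1} gives $\gamma\le1/2$.
\end{proof}

For two fully impure, linearly independent populations, partially disjoint densities fall under the first alternative, and three bins are enough. The Gaussian example of Ref.\ \cite{PartII} falls under the second. Its densities have a common support, so the derivative of Eq.\ \eqref{eq:blend} lies in $\K$ for every binning.

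\section{Discussion}\label{sec:discussion}

\subsection{Interpreting Unsupervised Learning}

Reference \cite{PartII} leaves open whether learning from impure populations should be called unsupervised or weakly supervised. The supervision exponent gives this question a quantitative meaning. For a model as a whole there are exactly three cases, by Corollary \ref{cor:three}: a bounded number of labels suffices, or order $\sqrt s$ labels are needed, or a fixed fraction of the sample must be labeled. The hypotheses of Ref.\ \cite{PartII} place two fully impure populations in the middle case. No rule for selecting whom to verify can move a model from one case to another.

The analysis also bears on two problems raised in that work. Construction \ref{con:interval} supplies prevalence intervals with guaranteed coverage and known convergence rates. Corollary \ref{cor:impure} identifies the multiclass condition that plays the role of partial disjointness. It is weaker than the requirement that each class have an outcome of its own, which is what the conditions of Refs.\ \cite{KBS,BIPP} amount to on a finite outcome space. Those works, however, use no labels at all.

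\subsection{Connection to Linear Algebra and Previous Works}

Reference \cite{PartII} also asks how far its analogy with linear algebra extends. For the present problem, linear algebra decides exactly which side of the first gap a target lies on. By Corollary \ref{cor:np}, no polynomial-time test does the same for the second gap unless P${}={}$NP.

Several of our tools are established ones. The ambiguity is a two-scale version of the moduli of continuity in Refs.\ \cite{DL,CLX}. The criterion in Proposition \ref{prop:gap1} is Goodman's rank test for latent class models \cite{Goodman}, restricted to the face on which the true model lies. The argument for Proposition \ref{prop:continuous} follows van der Vaart's characterization of differentiable functionals \cite{vdV}. Krone and Kubjas studied how zeros make nonnegative factorizations rigid \cite{KK}.

The values $1/2$ and $1/3$ correspond to nuisance errors of order $s^{-1/4}$ and $s^{-1/6}$. These are known to be tolerable when an estimating equation is orthogonal to first or second order \cite{DML,MSZ}. Those results are sufficient conditions. Proposition \ref{prop:gap2} assumes no such equation: the existence of any valid procedure with $o(\sqrt s)$ labels already implies that $\Oh(s^{1/3})$ labels suffice.

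The idea of encoding polynomial equations in nonnegative factorizations, by attaching blocks that let chosen entries vary, is due to Shitov \cite{Shitov}. Lemma \ref{lem:encode} is a local variant that also controls approximate factorizations with a linear error bound, as the statistical problem requires. The main contributions of this manuscript are the second gap and the exact determination of the spectrum.

\subsection{Limitations and Open Questions}

Our results concern orders of magnitude at a fixed model. The constants depend on the number of outcomes and on the conditioning of the model, and we have not optimized them. We also do not claim that Construction \ref{con:interval} can be computed efficiently. As in Ref.\ \cite{PartII}, the class distributions are assumed to be the same in every population. The gold standard is assumed to be exact.

By the constant rank theorem, a given target has exponent $0$ or $1$ at almost every model. The other values arise at models with zeros, such as partially disjoint ones, or with other degeneracies. In particular, the prevalences with exponents in $(0,1/3]$ come from purpose-built models in which some classes are absent from some populations. It would be interesting to know which exponents occur for a given small number of classes.

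Finally, for continuous measurements we have proved only the first gap. The proofs of rationality and of the second gap use the finiteness of $\Gamma$. Determining the spectrum for continuous assays, and the cost of learning suitable bins from data, remains open.

\end{document}
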